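# On the Limits of Borrowing of Information by Exchangeable Hierarchies under Balanced Gaussian Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh, Bhattacharya and Pati (2025) showed that a shared location hyperparameter lowers the integrated risk in the normal-means model once $d$ equicorrelated Gaussian effects have correlation above a threshold of order $1/d$. We determine how much more can be gained by any estimator that treats the groups symmetrically. This class contains the posterior means of all exchangeable hierarchies, whatever their depth. The effects are Gaussian, and their deviations from their average have a common, bounded variance but may otherwise be correlated arbitrarily. For a fixed number of replicates, and up to an additive constant, the largest further gain has the order of $d^{-1}\sum_{i,j}(r_{ij}^3+r_{ij}^4)$, where the $r_{ij}$ are the scaled covariances of these deviations. We prove a non-asymptotic lower bound on the risk and match it in order with one explicit estimator. We also find the exact leading term when the gain diverges but is $o(d)$. As examples, two hidden clusters of equal size yield an unbounded gain only above correlation $d^{-1/4}$, and three only above $d^{-1/3}$. There are covariances with Bayes risk $O(\sqrt d)$ for which every exchangeable hierarchy has risk of order at least $d$ and improves on the shared location by only $O(1)$.

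## 1 Introduction

A hierarchical prior lets the data from each group inform the estimates for the others (Lindley and Smith, 1972). In the normal-means model, a shared scale leads to the estimator of James and Stein (1961). Sharing a location as well leads to the estimator of Lindley (1962). One can go on to add hyperpriors, mixture components or a nonparametric prior on the distribution of the effects, and it is natural to ask what these further layers are worth.

Ghosh, Bhattacharya and Pati (2025) measure the worth of a layer by the reduction in risk averaged over a true effect distribution $G_0=N_d(0,\Sigma)$. For compound symmetric $\Sigma$, they show that the shared location helps exactly when the correlation exceeds a threshold of order $1/d$. They also treat a perturbation of the largest eigenvalue. They close by suggesting that richer hierarchies, including nonparametric ones, should keep improving on shallower ones when they capture dependence between the groups.

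This paper finds the limit of such improvement for hierarchies that, like theirs, are exchangeable in the groups. We allow every Gaussian $G_0$ under which the deviations $\mu_j-\bar\mu$ have a common, bounded variance. The combined worth of all layers beyond location and scale is then determined, up to constants, by the third and fourth powers of the covariances of these deviations. Strong dependence alone is not enough for further layers to help.

Two lines of earlier work are closest. The first is compound decision theory. Jiang and Zhang (2009) note that James–Stein shrinkage is nearly optimal when the empirical distribution of the means is nearly normal. Greenshtein and Ritov (2009) compare the best symmetric rule, which is Bayes for a random permutation of the means, with the best coordinatewise rule. Han and Niles-Weed (2024) and Liang and Han (2026) sharpen this comparison, the latter with a remainder $O(\log^2 d)$ for sub-Gaussian means. These results do not evaluate either benchmark under a correlated $G_0$. Moreover, a logarithmic remainder is too large to decide whether a gain is bounded.

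The second line concerns the empirical distribution of correlated normal variables. Its Hermite coefficients have variances given by averaged powers of the correlations (Efron, 2010; Schwartzman, 2010; Azriel and Schwartzman, 2015), and we use this expansion. Sun and Stephens (2018) and Han and Zhang (2026) study empirical Bayes estimation when the noise is correlated, whereas here the effects are. The role of skewness and kurtosis in the entropy and Fisher information of nearly normal laws is also classical (Jones and Sibson, 1987; Bobkov, Chistyakov and Götze, 2014).

To our knowledge, the two-sided characterization of the gain and its exact leading term are new. The main technical step is a differential inequality for the entropy of a randomly permuted vector observed in noise. It gives a remainder that does not grow with $d$.

Section 2 sets up the problem and Section 3 states the main results. Section 4 evaluates them in two families of examples, and Section 5 discusses their scope. The proofs are in the Appendix.

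## 2 Exchangeable Hierarchies in the Normal-means Model

Let $d\ge4$ and $n\ge1$, and suppose that
$$Y_{ij}\mid\mu\sim N(\mu_j,1),\quad\text{independently for } i=1,\dots,n,\ j=1,\dots,d.$$
Write $X=\sqrt n(\bar Y_1,\dots,\bar Y_d)^\top$, $P=I_d-d^{-1}1_d1_d^\top$ and $x=PX$. The hierarchical Bayes estimator studied by Ghosh et al. (2025) is Lindley's estimator
$$\hat\mu_{\rm HB}=n^{-1/2}\Big\{X-\frac{d-3}{\|x\|^2}\,x\Big\}.$$
The risk of an estimator is $R(\hat\mu,\mu)=E_{Y\mid\mu}\|\hat\mu-\mu\|^2$. Its integrated risk $R(\hat\mu,G_0)$ is the average of this risk over $\mu\sim G_0=N_d(0,\Sigma)$. By Stein (1981),
$$nR(\hat\mu_{\rm HB},\mu)=d-(d-3)^2E_{Y\mid\mu}\|x\|^{-2}.\tag{1}$$

An estimator is *equivariant* if relabelling the groups in the data relabels its coordinates in the same way. The posterior mean under any permutation-invariant prior is equivariant, and so is any empirical Bayes version of it with symmetric tuning. Our object of study is
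$$\Delta(\Sigma)=R(\hat\mu_{\rm HB},G_0)-\inf_{\hat\mu\text{ equivariant}}R(\hat\mu,G_0)\ \ge0 .$$
The competitors may depend on $\Sigma$.

Let $\bar G_0$ be the law of a randomly relabelled draw from $G_0$. An equivariant estimator has the same integrated risk under $G_0$ and $\bar G_0$, and the posterior mean under $\bar G_0$ is equivariant. Hence this posterior mean attains the infimum, and $\Delta(\Sigma)$ is exactly the largest gain available from an exchangeable prior.

We call a positive semidefinite $\Sigma$ *balanced* if the diagonal entries of $P\Sigma P$ are equal and at most one. Every correlation matrix with constant row sums is balanced, and stays so when a positive multiple of $1_d1_d^\top$ is added. The class thus contains the covariances in both theorems of Ghosh et al. (2025). It also contains the correlation matrices of balanced nested and crossed designs and of stationary processes on a cycle.

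For balanced $\Sigma$, put $\theta=\sqrt nP\mu$ and
$$r=\operatorname{Cov}(\theta)=nP\Sigma P,\qquad \sigma^2=r_{jj}\le n,\qquad a=1+\sigma^2,$$
$$s_k=\frac1{d^2}\sum_{i,j}r_{ij}^k,\qquad \kappa=s_3+s_4 .\tag{2}$$
Each $s_k$ is nonnegative by the Schur product theorem. We write $\phi_t$ for the $N(0,t)$ density. The notation $A\asymp_nB$ means that $A/B$ lies between two positive constants depending only on $n$.

## 3 Integrated Risk Comparisons

We begin with a bound at a fixed $\mu$. Let $v=\|\theta\|^2/d$ and $q_t=d^{-1}\sum_j\phi_t(\cdot-\theta_j)$, and define
$$\chi=\int\frac{(q_{1/2}-\phi_{v+1/2})^2}{\phi_{v+1/2}},\qquad T=\frac1d\sum_{j=1}^d\int\frac{\phi_{1/2}(\cdot-\theta_j)^2}{\phi_{v+1/2}} .$$
Thus $\chi$ measures the distance between the smoothed empirical distribution of the effects and the normal law with the same mean and variance.

**Proposition 1.** *For every $\mu\in\mathbb R^d$ and every equivariant $\hat\mu$,*
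$$n\{R(\hat\mu_{\rm HB},\mu)-R(\hat\mu,\mu)\}\le6+16\,d\chi+256(1+v)T .$$

To show that a gain is attainable, we correct $\hat\mu_{\rm HB}$ for the observed skewness and kurtosis. With $m_l=d^{-1}\sum_jx_j^l$, let
$$\tilde\mu_j=\hat\mu_{j,\rm HB}+\frac{\beta m_2}{\sqrt n}\Big\{m_3(x_j^2-m_2)+(m_4-3m_2^2)(x_j^3-3m_2x_j-m_3)\Big\}.\tag{3}$$

**Theorem 1.** *The following hold for all $d\ge4$, $n\ge1$ and balanced $\Sigma$.*

*(i) There is an absolute constant $C_0$ such that every equivariant estimator satisfies*
$$R(\hat\mu,G_0)\ge R(\hat\mu_{\rm HB},G_0)-\frac{C_0}{n}(a^2+d\kappa).$$

*(ii) There are $\beta>0$ and $C$, depending only on $n$, such that the equivariant estimator (3) satisfies*
$$R(\tilde\mu,G_0)\le R(\hat\mu_{\rm HB},G_0)-\frac{\beta d\kappa-C}{n}.$$

*Consequently $1+\Delta(\Sigma)\asymp_n1+d\kappa$.*

For fixed $n$, further layers therefore give an unbounded gain if and only if $d\kappa$ is unbounded. In particular, the gain is bounded whenever the off-diagonal entries of $P\Sigma P$ are $O(d^{-1/3})$. The estimator in (ii) does not use $\Sigma$, while the bound in (i) applies even to estimators that do.

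The additive constant in (i) is necessary. Under compound symmetry with correlation $\rho$, the law $G_0$ is itself exchangeable. Comparing (1) with the Gaussian Bayes risk gives
$$n\Delta=\frac2{1+n(1-\rho)}+\frac1{1+n\{1+(d-1)\rho\}} .$$
As $\rho\uparrow1$, this stays bounded away from zero while $\kappa\to0$.

The exact leading term involves two more averages of the covariances. Define
$$u=\frac{\operatorname{tr}(r^4)}{d^4},\qquad w=\frac1{d^3}\sum_{i,j,l}r_{ij}^2r_{il}^2,\qquad V=\sum_{k\ge3}\frac{k\,s_k}{a^k}+\frac{18s_2^2+72u-24w}{a^4},\tag{4}$$
where $r^4$ is the matrix power. Lemma 1 below shows that $V\asymp_n\kappa$.

**Theorem 2.** *Fix $n$. Along any sequence of balanced covariance matrices with $\kappa\to0$ and $d\kappa\to\infty$,*
$$\Delta(\Sigma)=\{1+o(1)\}\,\frac{dV}{na}.$$

By Theorem 1, the hypotheses say exactly that $\Delta\to\infty$ and $\Delta=o(d)$. The $k$th term of the series in (4) is the contribution from learning the $k$th Hermite coefficient of the distribution of the effects. The terms $k=1,2$ are absent because $\hat\mu_{\rm HB}$ already learns the location and the scale. The last term in (4) is the effect of the fitted scale on the kurtosis.

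## 4 Examples

Our first example extends compound symmetry to several clusters whose membership the estimator does not use.

**Proposition 2.** *Split the $d$ groups into $M\ge2$ clusters of equal size. Let the effects have unit variance, correlation $\rho\in[0,1]$ within clusters and correlation zero between clusters. Then*
$$1+\Delta\asymp_n\begin{cases}1+d\rho^4,&M=2,\\ 1+d\rho^3/M,&M\ge3.\end{cases}$$
*For fixed $n$, with $\gamma=n\rho/(1+n)$, the leading terms are as follows.*

| Regime | Asymptotic value of $n(1+n)\Delta/d$ |
|---|---|
| $M=2$, $\rho\to0$, $d\rho^4\to\infty$ | $35\gamma^4/8$ |
| $M\ge3$ fixed, $\rho\to0$, $d\rho^3\to\infty$ | $3(M-1)(M-2)\gamma^3/M^3$ |
| $\rho>0$ fixed, $M\to\infty$, $d/M\to\infty$ | $\gamma^3(3-2\gamma)/\{M(1-\gamma)^2\}$ |

With one cluster, the shared location starts to pay at correlation of order $1/d$. With two hidden clusters, further layers need correlation above $d^{-1/4}$ to give an unbounded gain, and with three they need $d^{-1/3}$. Two equal clusters are special because they produce no skewness. The case $M=3$ also shows that the exponent $1/3$ in the remark after Theorem 1 is sharp.

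The second example shows how strong the dependence can be while further layers remain almost useless.

**Proposition 3.** *Consider correlation matrices with zero row sums. The constants $c,C>0$ below depend only on $n$.*

*(i) If such a matrix has rank $M$, then $1+\Delta\ge c\,d/M^2$.*

*(ii) For every large $d$ there is such a matrix, circulant and with rank of order $\sqrt d$, for which $\Delta\le C$. For this matrix,*
$$\inf_{\hat\mu\text{ equivariant}}R(\hat\mu,G_0)\ge\frac d{1+n}-C\sqrt d,\qquad \inf_{\text{all }\hat\mu}R(\hat\mu,G_0)\le C\sqrt d .$$

In (ii), the $d$ effects are exact linear functions of about $\sqrt d$ common factors. Even so, no exchangeable hierarchy improves the total risk of $\hat\mu_{\rm HB}$ by more than a constant. By (i), this cannot happen in this class with $o(\sqrt d)$ factors.

## 5 Discussion

Ghosh et al. (2025) propose using the integrated risk as an index of borrowing. For balanced Gaussian effects, $d\kappa$ measures the part of that index which remains available after location and scale have been shared. When $d\kappa$ is bounded, a larger improvement requires information that distinguishes the groups, such as covariates or known cluster labels. Our lower bound does not apply to hierarchies that use such information.

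Some condition like balance is needed. Take independent effects, half with variance zero and half with variance one. Then $d\kappa$ is bounded. However, the coordinatewise Bayes rule for the resulting non-normal mixture improves on linear shrinkage by an amount of order $d$.

We have not optimized the dependence on $n$. Theorem 2 gives no exact constant when $d\kappa$ is bounded or when $\kappa$ stays away from zero. Finally, the polynomial estimator (3) serves to prove attainability, and we make no claim about its risk outside the stated class.

## Appendix

We first outline the two main proofs and then give the details.

### Sketch of the proof of Theorem 1

1. At a fixed $\mu$, the gain of an equivariant estimator is bounded by the relative Fisher information of a noisy random permutation of $\theta$.
2. We expand the corresponding relative entropy by the chain rule. Most terms are bounded by sampling without replacement, and the last few by the logarithmic Sobolev inequality.
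3. De Bruijn's identity turns the result into a differential inequality, which gives Proposition 1.
4. Hermite expansions bound the averages of $\chi$ and $T$, which proves (i). Stein's identity proves (ii).

### Sketch of the proof of Theorem 2

1. When $\kappa\to0$ and $d\kappa\to\infty$, the averaged relative entropy is asymptotic to $d/2$ times an explicit Hermite series.
2. A difference quotient in the noise variance gives the upper bound on $\Delta$.
3. A version of (3) with more Hermite terms gives the matching lower bound.

### Proofs of the main results

Define Hermite polynomials by $e^{zy-sz^2/2}=\sum_kH_k(y;s)z^k/k!$. They satisfy $H_k'=kH_{k-1}$ and $yH_{k-1}=H_k+(k-1)sH_{k-2}$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and use the following standard facts.

* **Gaussian polynomials** (Janson, 1997, Chapters 3 and 5). If $y,y'$ are jointly Gaussian with mean zero and variance $s$, then $EH_k(y;s)H_l(y';s)=1_{\{k=l\}}k!\operatorname{Cov}(y,y')^k$. More generally, Wick's formula gives the mean of a product of such polynomials as a sum over pairings between different factors. By hypercontractivity, a polynomial $F$ of degree at most $k$ in a Gaussian vector satisfies $\|F\|_p\le C_{k,p}\|F\|_2$.
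* **Logarithmic Sobolev inequality** (Stam, 1959; Gross, 1975). For a smooth positive density $g$ on $\mathbb R$, $\mathrm{KL}(g\|\phi_b)\le\frac b2\int(g'/g+y/b)^2g\,dy$.
* **De Bruijn's and Brown's identities** (Stam, 1959; Brown, 1971). Let $W_t=\xi+\sqrt tZ$ have density $p_t$, where $\xi$ is bounded and $Z\sim N_d(0,I_d)$ is independent of it. The entropy of $p_t$ has derivative $\frac12E\|\nabla\log p_t(W_t)\|^2$ in $t$. The Bayes risk for estimating $\xi$ from $W_1$ is $d-E\|\nabla\log p_1(W_1)\|^2$.

Put
$$\delta=v-\sigma^2,\qquad h_k=\frac1d\sum_jH_k(\theta_j;\sigma^2),\qquad c_k=\frac1d\sum_jH_k(\theta_j;v).$$
Then $h_1=c_1=c_2=0$ and $h_2=\delta$. Also let
$$e_k=k!\,s_k\quad(k\ne4),\qquad e_4=24s_4+108s_2^2+432u-144w,$$
so that $V=\sum_{k\ge3}e_k/\{(k-1)!\,a^k\}$.

**Lemma 1.** *Let $\theta$ be any centered Gaussian vector with zero coordinate sum and common variance $\sigma^2\le n+1$, and define the quantities above from its covariance $r$.*

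*(a) $Eh_k^2=k!s_k$ and $E\delta^4\le60s_2^2\le60s_4$. For $k\ge4$, $s_k\le\sigma^{2k-8}s_4$.*

*(b) $Ec_3^2=e_3$, $Ec_4^2=e_4$, and $s_4\le e_4\le800s_4$.*

*(c) For fixed $n$, $p$ and $k\ge3$, as $\kappa\to0$,*
$$\|\delta\|_p=O(\kappa^{1/4}),\qquad \|h_k\|_p+\|c_k\|_p=O(\kappa^{1/2}),\qquad Ec_k^2=e_k+o(\kappa).$$

*Proof.* (a) The first identity follows from the Hermite covariance formula. The Cauchy–Schwarz inequality gives $s_2^2\le s_4$, and $|r_{ij}|\le\sigma^2$ gives the bound on $s_k$. Let $\zeta_i$ be the eigenvalues of $r/d$. Then $\delta$ has the law of $\sum_i\zeta_i(Z_i^2-1)$, where $\sum\zeta_i^2=s_2$ and $\sum\zeta_i^4=u\le s_2^2$. Hence $E\delta^2=2s_2$ and $E\delta^4=12s_2^2+48u\le60s_2^2$.

(b) Multiplying the generating function of the $h_k$ by $e^{-\delta z^2/2}$ gives
$$c_k=\sum_{0\le l\le k/2}\frac{k!}{(k-2l)!\,l!}\Big(-\frac\delta2\Big)^lh_{k-2l}.\tag{5}$$
Thus $c_3=h_3$ and $c_4=h_4-3\delta^2$. Wick's formula gives
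$$E\{H_4(\theta_i;\sigma^2)H_2(\theta_j;\sigma^2)H_2(\theta_l;\sigma^2)\}=24r_{ij}^2r_{il}^2,$$
so $Eh_4\delta^2=24w$. Expanding the square now gives $Ec_4^2=e_4$.

Since $Ec_4=-6s_2$, we have $s_2\le\|c_4\|_2/6$. Therefore
$$\sqrt{24s_4}=\|h_4\|_2\le\|c_4\|_2+3\sqrt{60}\,s_2\le(1+\sqrt{15})\|c_4\|_2 .$$
As $(1+\sqrt{15})^2<24$, this proves $e_4\ge s_4$. In the other direction, $e_4\le(\sqrt{24}+3\sqrt{60})^2s_4\le800s_4$.

(c) The bounds on $\delta$ and $h_k$ follow from (a) and hypercontractivity. For $c_3$ and $c_4$, use (b). For $k\ge5$, each nonzero term of (5) with $l\ge1$ is a multiple of $\delta^lh_j$ with $j\ge3$, or of $\delta^{k/2}$ with $k\ge6$. Hölder's inequality gives $\|c_k-h_k\|_p=O(\kappa^{3/4})$, and the claims follow. ∎

For the next lemma, fix $\theta$ with zero sum. Let $\pi$ be a uniform random permutation, let $W_t=(\theta_{\pi(j)})_j+\sqrt tZ$ have density $p_t$, and write $b=v+t$. Define
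$$K_t=\mathrm{KL}(p_t\|\phi_b^{\otimes d}),\qquad J_t=E\|\nabla\log p_t(W_t)+W_t/b\|^2 .$$
Integration by parts and $E\|W_t\|^2=db$ give
$$E\|\nabla\log p_t(W_t)\|^2=d/b+J_t.\tag{6}$$

For a uniformly chosen subset $S\subset\{1,\dots,d\}$ of size $\ell$, put
$$q_{t,S}=\frac1\ell\sum_{j\in S}\phi_t(\cdot-\theta_j),\qquad D_t(\ell)=E_S\,\mathrm{KL}(q_{t,S}\|\phi_b).$$
Write $\langle g\rangle=\int g\,\phi_b$, and define $f_t$ and $g_S$ by $q_t/\phi_b=1+f_t$ and $q_{t,S}/\phi_b=1+f_t+g_S$.

We have $\int H_k(y;b)\phi_t(y-\theta_j)\,dy=H_k(\theta_j;v)$. Parseval's identity therefore gives
$$f_t=\sum_{k\ge3}\frac{c_kH_k(\cdot\,;b)}{k!\,b^k},\qquad \langle f_t^2\rangle=\sum_{k\ge3}\frac{c_k^2}{k!\,b^k},\qquad \int\frac{\phi_t(\cdot-\theta_j)^2}{\phi_b}=\sum_{k\ge0}\frac{H_k(\theta_j;v)^2}{k!\,b^k}.\tag{7}$$
The last two series are nonincreasing in $t$. A sample mean has no larger variance without replacement than with replacement. Hence, for $t\ge1/2$,
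$$\langle f_t^2\rangle\le\chi,\qquad E_Sg_S=0,\qquad E_S\langle g_S^2\rangle\le T/\ell.\tag{8}$$

Entropy bounds for sampling without replacement go back to Stam (1978). Using (8) for every $\ell$ would cost $T\log d$. The following lemma avoids this loss by treating small $\ell$ differently.

**Lemma 2.** *(a) $K_t'=-J_t/2$, and $J_t$ is nonincreasing in $t$.*

*(b) For every $\varepsilon>0$, with an empty maximum read as zero,*
$$d\,D_t(d)\le K_t\le d\max_{\varepsilon d<\ell\le d}D_t(\ell)+\varepsilon bJ_t/2 .$$

*(c) For $t\ge7/8$, $J_t\le16\,d\chi+256(1+v)T$.*

*Proof.* (a) The quantity $K_t$ equals $\frac d2\log(2\pi eb)$ minus the entropy of $p_t$. The first claim follows from de Bruijn's identity and (6).

For the second, let $W'=W_t+\sqrt sZ'$ with independent standard normal noise $Z'$, and let $\psi=\nabla\log p_{t+s}(W')$. Differentiating the convolution through either factor gives
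$$E\{\nabla\log p_t(W_t)\mid W'\}=\psi,\qquad E(W_t\mid W')=W'+s\psi .$$
Hence
$$E\{\nabla\log p_t(W_t)+W_t/b\mid W'\}=\frac{b+s}b\Big(\psi+\frac{W'}{b+s}\Big),$$
and Jensen's inequality gives $J_{t+s}\le J_t$.

(b) By the chain rule, $K_t=\sum_{i=1}^dA_i$. Here $A_i$ is the expected relative entropy, with respect to $\phi_b$, of the law of the $i$th coordinate of $W_t$ given the earlier coordinates. By convexity, further conditioning can only increase this quantity. We use this in three ways.

* Removing all conditioning gives $A_i\ge D_t(d)$.
* Conditioning also on $\pi(1),\dots,\pi(i-1)$ gives $A_i\le D_t(d-i+1)$.
* Conditioning on all other coordinates of $W_t$ gives a density with score $\partial_i\log p_t$. The logarithmic Sobolev inequality and exchangeability then give $A_i\le bJ_t/(2d)$.

The first bound proves the left inequality. For the right inequality, use the second bound when $d-i+1>\varepsilon d$. Use the third for the remaining indices, of which there are at most $\varepsilon d$.

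(c) Let $t\in[1/2,1]$. Relative entropy is at most the $\chi^2$ divergence, so (8) gives $D_t(\ell)\le\chi+T/\ell$. By (b),
$$K_t\le d\chi+T/\varepsilon+\varepsilon(1+v)J_t/2 .$$
Optimizing over $\varepsilon$ gives
$$y(t):=K_t-d\chi\le\{2(1+v)TJ_t\}^{1/2}.$$
Suppose that $y(3/4)>0$. Then $y>0$ on $[1/2,3/4]$, and on this interval
$$(1/y)'=\frac{J_t}{2y^2}\ge\frac1{4(1+v)T}.$$
Integrating gives $y(3/4)\le16(1+v)T$. This bound is trivially true if $y(3/4)\le0$. Finally, by (a),
$$J_{7/8}/16\le K_{3/4}-K_{7/8}\le d\chi+16(1+v)T,$$
and the monotonicity of $J_t$ completes the proof. ∎

We now let $\theta$ be random again.

**Lemma 3.** *Let $\Sigma$ be balanced and let $\mathcal E=\{|\delta|\le1/8\}$. For an absolute constant $C$,*
$$E(T;\mathcal E)\le10a,\qquad E(\chi;\mathcal E)\le C\kappa,\qquad \Pr(\mathcal E^c)\le C\min(\kappa,\kappa^2).$$

*Proof.* For an entire function $F(z)=\sum_k\alpha_kz^k/k!$, we use the squared norm of Bargmann (1961),
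$$\mathcal N_b(F)=\sum_k\frac{|\alpha_k|^2}{k!\,b^k}=\frac b\pi\int_{\mathbb C}|F(z)|^2e^{-b|z|^2}\,dz ,$$
where $dz$ is area measure. The equality follows by integrating in polar coordinates.

Take $b=v+1/2$ and $b_0=\sigma^2+1/4$. On $\mathcal E$ we have $b-|\delta|\ge b_0$ and $b/b_0\le5/2$. The integral form then gives
$$\mathcal N_b(Fe^{-\delta z^2/2})\le\tfrac52\,\mathcal N_{b_0}(F).\tag{9}$$
Apply (9) to $F_j(z)=e^{z\theta_j-\sigma^2z^2/2}$ and use (7). This gives
$$E(T;\mathcal E)\le\tfrac52\sum_{k\ge0}(\sigma^2/b_0)^k=10b_0\le10a .$$

Next, (7) shows that $\chi=\mathcal N_b(Fe^{-\delta z^2/2})$ for
$$F=\frac1d\sum_jF_j-e^{\delta z^2/2}=\sum_{k\ge3}\frac{h_kz^k}{k!}-\sum_{l\ge2}\frac{(\delta/2)^lz^{2l}}{l!}.$$
By Lemma 1(a), the expected value of $\mathcal N_{b_0}$ for the first series is
$$\sum_{k\ge3}s_kb_0^{-k}\le(s_3+4s_4)b_0^{-3}\le256\kappa .$$
On $\mathcal E$, the value of $\mathcal N_{b_0}$ for the second series is
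$$\sum_{l\ge2}\binom{2l}l\Big(\frac\delta{2b_0}\Big)^{2l}\le\sum_{l\ge2}(4\delta)^{2l}\le\tfrac43(4\delta)^4 .$$
Since $E\delta^4\le60\kappa$, inequality (9) gives $E(\chi;\mathcal E)\le C\kappa$.

The probability bound follows from Markov's inequality, using $E\delta^4\le60\kappa$ and $E\delta^8\le Cs_2^4\le C\kappa^2$. ∎

Finally, we introduce a family of estimators containing (3). Let $\hat c_k=d^{-1}\sum_jH_k(x_j;m_2)$. For $L\ge4$ and $\beta_3,\dots,\beta_L\in[0,1]$, set $\tilde\mu=\hat\mu_{\rm HB}+n^{-1/2}U$, where
$$U_j=m_2\sum_{k=3}^L\beta_k\hat c_k\{H_{k-1}(x_j;m_2)-\hat c_{k-1}\}.$$
This estimator is equivariant. It equals (3) when $L=4$ and $\beta_3=\beta_4=\beta$. Put
$$B_{kl}=\frac{m_2^2}d\sum_jH_{k-1}(x_j;m_2)H_{l-1}(x_j;m_2).$$

**Lemma 4.** *For balanced $\Sigma$, with expectations taken over both $\mu$ and $Y$,*
$$n\{R(\hat\mu_{\rm HB},G_0)-R(\tilde\mu,G_0)\}\ge2d\sum_k\beta_kE\hat c_k^2-d\sum_{k,l}\beta_k\beta_lE(\hat c_k\hat c_lB_{kl})-C_{n,L}.$$

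*Proof.* The vector $U$ is a polynomial in $X$. By Stein's identity, the left side equals
$$E\Big\{-2\operatorname{div}U+2(d-3)\frac{x^\top U}{dm_2}-\|U\|^2\Big\}.\tag{10}$$

Call a polynomial in the $m_l$ a *moment polynomial* if its degree, its coefficients and the indices $l$ are bounded in terms of $L$. Each $x_j$ is centered Gaussian with variance at most $n+1$. Hence a moment polynomial has $L^p$ norm at most $C_{n,L,p}$.

Let $\Gamma=m_2\sum_k(k-1)\beta_k\hat c_k\hat c_{k-2}$, which is a moment polynomial. The Hermite recurrence and $\sum_jx_j=0$ give
$$\frac{x^\top U}{dm_2}=\sum_k\beta_k\hat c_k^2+\Gamma .$$

To compute the divergence, regard $U_j$ as a polynomial in $x_j$ and the $m_l$. We have
$$\frac{\partial x_j}{\partial X_j}=1-\frac1d,\qquad \frac{\partial m_l}{\partial X_j}=\frac ld(x_j^{l-1}-m_{l-1}).$$
Differentiation through $x_j$ contributes $(d-1)\Gamma$ to $\operatorname{div}U$. Differentiation through the $m_l$ contributes a moment polynomial, because the factor $1/d$ turns the sum over $j$ into an average.

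The first two terms in (10) therefore add up to $2d\sum_k\beta_k\hat c_k^2$ plus a moment polynomial. Since centering a vector reduces its norm, $\|U\|^2\le d\sum_{k,l}\beta_k\beta_l\hat c_k\hat c_lB_{kl}$. ∎

### Proof of Proposition 1

The risk of an equivariant estimator is the same at all permutations of $\mu$. It is therefore at least the Bayes risk under the uniform prior on these permutations. Under that prior $\bar\mu$ is known, and the sufficient statistic $X-\sqrt n\bar\mu1_d$ is distributed as $W_1$. Brown's identity and (6) give
$$nR(\hat\mu,\mu)\ge\frac{dv}{1+v}-J_1.\tag{11}$$
The right side is a Bayes risk, so it is nonnegative and $J_1\le d$.

By (1), Jensen's inequality and $E_{Y\mid\mu}\|x\|^2\le d(1+v)$,
$$nR(\hat\mu_{\rm HB},\mu)\le d-\frac{(d-3)^2}{d(1+v)}\le\frac{dv}{1+v}+6.\tag{12}$$
Subtract (11) from (12) and apply Lemma 2(c). ∎

### Proof of Theorem 1

(i) Lemmas 2(c) and 3 give, with an absolute constant $C$,
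$$E(J_t;\mathcal E)\le C(a^2+d\kappa)\qquad(t\ge7/8).\tag{13}$$
By (11), (12) and $J_1\le d$,
$$n\Delta\le6+EJ_1\le6+E(J_1;\mathcal E)+d\Pr(\mathcal E^c).\tag{14}$$
The claim follows from (13) and Lemma 3.

(ii) Apply Lemma 4 with $L=4$ and $\beta_3=\beta_4=\beta$. By Hölder's inequality and hypercontractivity,
$$|E(\hat c_k\hat c_lB_{kl})|\le\|\hat c_k\|_4\|\hat c_l\|_4\|B_{kl}\|_2\le C_n\|\hat c_k\|_2\|\hat c_l\|_2 .$$
For some $C_1\ge1$ depending only on $n$, the right side in Lemma 4 is thus at least
$$d(2\beta-C_1\beta^2)(E\hat c_3^2+E\hat c_4^2)-C .$$
Take $\beta=1/C_1$, so that $2\beta-C_1\beta^2=\beta$.

Marginally, $x$ is a centered Gaussian vector with covariance $r+P$, zero sum and common variance $a-1/d$. Lemma 1 therefore applies to $x$. Mark with a hat the quantities computed from $x$ and $r+P$. Lemma 1(b) gives $E\hat c_3^2+E\hat c_4^2\ge\hat s_3+\hat s_4$.

Expand the entrywise powers of $r+P$ by the binomial theorem. Every term is a positive semidefinite matrix by the Schur product theorem, so $\hat s_k\ge s_k$. This proves (ii).

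The final assertion follows from (i), (ii) and $\Delta\ge0$. ∎

### Proof of Theorem 2

In this proof $C$ depends only on $n$. Let $\lambda=(n+5/8)/(n+1)<1$ and
$$Q(t)=\sum_{k\ge3}\frac{e_k}{k!\,(\sigma^2+t)^k},\qquad 7/8\le t\le1 .$$
Then $-Q'(1)=V/a$. Since $\sigma^2/(\sigma^2+t)\le\lambda$, Lemma 1 gives $0\le Q''\le C\kappa$. It also shows that the terms of $Q$ with $k>L$ sum to at most $C\lambda^L\kappa$.

*Step 1: the entropy.* We show that, for each fixed $t\in[7/8,1]$,
$$E(K_t;\mathcal E)=\tfrac d2Q(t)+o(d\kappa).\tag{15}$$
Fix $L\ge4$. Split the series for $f_t$ in (7) as $f_-+f_+$, according to whether $k\le L$ or $k>L$. On $\mathcal E$ we have $(v+1/2)/(v+t)\le\lambda$, so $\langle f_+^2\rangle\le\lambda^L\chi$. Also $\langle|f_-|^3\rangle\le C_L\sum_{k=3}^L|c_k|^3$.

Put $\Omega=8\langle|f_-|^3\rangle+8\langle f_+^2\rangle$. Lemmas 1(c) and 3 give
$$E(\Omega;\mathcal E)\le C\lambda^L\kappa+o(\kappa).\tag{16}$$

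For fixed $k\ge3$, consider $E\{c_k^2(v+t)^{-k};\mathcal E\}$. Replacing $v$ by $\sigma^2$ and dropping the restriction to $\mathcal E$ changes it by $O(Ec_k^2|\delta|)=o(\kappa)$. By (7), Lemma 1(c) and the two tail bounds above,
$$\big|E(\langle f_t^2\rangle;\mathcal E)-Q(t)\big|\le C\lambda^L\kappa+o(\kappa).\tag{17}$$

Let $\Phi(y)=(1+y)\log(1+y)-y$ for $y\ge-1$, so that $\mathrm{KL}(q_{t,S}\|\phi_b)=\langle\Phi(f_t+g_S)\rangle$. The inequalities $0\le\Phi(y)\le y^2$ and the power series of $\Phi$ on $[-1,1]$ give
$$|\Phi(y)-y^2/2|\le\min(y^2,|y|^3)\le8|y_1|^3+8y_2^2\qquad\text{whenever }y=y_1+y_2 .$$
Take $y_1=f_-$ and $y_2=f_++g_S$. By (8), and because $g_S=0$ when $\ell=d$,
$$D_t(\ell)\le\tfrac12\langle f_t^2\rangle+\Omega+9T/\ell,\qquad D_t(d)\ge\tfrac12\langle f_t^2\rangle-\Omega .$$
Lemma 2(b) now gives
$$\big|K_t-\tfrac d2\langle f_t^2\rangle\big|\le d\,\Omega+9T/\varepsilon+\varepsilon(1+v)J_t/2 .$$
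Take expectations on $\mathcal E$ and use (13), (16), (17), Lemma 3 and $d\kappa\to\infty$. We obtain
$$\limsup\frac{|E(K_t;\mathcal E)-dQ(t)/2|}{d\kappa}\le C(\lambda^L+\varepsilon).$$
Letting $L\to\infty$ and $\varepsilon\to0$ proves (15).

*Step 2: the upper bound on $\Delta$.* For fixed $t\in[7/8,1)$, Lemma 2(a) gives $(1-t)J_1\le2(K_t-K_1)$. Combine this with (14), (15) and $\Pr(\mathcal E^c)\le C\kappa^2$ to get
$$n\Delta\le d\,\frac{Q(t)-Q(1)}{1-t}+o(d\kappa)\le\frac{dV}a+C(1-t)d\kappa+o(d\kappa).$$
Since $t$ can be taken arbitrarily close to one, $n\Delta\le dV/a+o(d\kappa)$.

*Step 3: the lower bound on $\Delta$.* Fix $L$ and apply Lemma 4 with $\beta_k=1/\{(k-1)!\,a^{k+1}\}$.

Each of $s_k$, $u$ and $w$ is an average of products of a fixed number of entries of $r$. These entries are bounded, and $d^{-2}\sum_{i,j}|P_{ij}|\le2/d$. Replacing $r$ by $r+P$ one factor at a time therefore changes each average by $O(1/d)=o(\kappa)$. Lemma 1(c), applied to $x$, gives
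$$E\hat c_k^2=e_k+o(\kappa),\qquad\|\hat c_k\|_4=O(\kappa^{1/2}).$$

Each $m_l$ differs from the $l$th moment of $N(0,a-1/d)$ by a linear combination of $\hat h_2,\dots,\hat h_l$ with bounded coefficients. This difference tends to zero in every $L^p$. Since $B_{kl}$ is a moment polynomial, Hermite orthogonality gives
$$\big\|B_{kl}-1_{\{k=l\}}/\beta_k\big\|_2\to0 .$$
Lemma 4 therefore yields
$$n\Delta\ge d\sum_{k=3}^L\beta_ke_k-o(d\kappa).$$
The full series $\sum_{k\ge3}\beta_ke_k$ equals $V/a$, and its terms with $k>L$ sum to at most $CL\lambda^L\kappa$. Letting $L\to\infty$ gives $n\Delta\ge dV/a-o(d\kappa)$. Since $V\asymp_n\kappa$, the theorem follows. ∎

### Proof of Proposition 2

The matrix $\Sigma$ has unit diagonal and constant row sums, so it is balanced. We have $r=r^0+n(1-\rho)P$, where $r^0_{ij}$ equals $n\rho(1-1/M)$ within a cluster and $-n\rho/M$ between clusters.

The entries of both $r$ and $r^0$ are at most $\sigma^2$ in absolute value. Replacing $r$ by $r^0$ therefore changes $s_k$ by at most $2nk\sigma^{2k-2}/d$. It changes $u$, $w$, $\kappa$ and $V$ by $O_n(1/d)$, with $a$ held fixed. For $r^0$,
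$$s_k^0=(n\rho)^k\Big\{\frac1M\Big(1-\frac1M\Big)^k+\Big(1-\frac1M\Big)\Big(-\frac1M\Big)^k\Big\},\qquad u^0\le w^0=(s_2^0)^2 .$$
In particular, $s_3^0=(n\rho)^3(M-1)(M-2)/M^3$ and $s_4^0\asymp_n\rho^4/M$. Theorem 1 gives the first claim.

In each regime of the table, Theorem 2 applies and $a\to1+n$.

* If $M=2$, the odd $s_k^0$ vanish and $s_4^0=(s_2^0)^2=u^0=w^0=(n\rho/2)^4$. Hence $V\sim(4+18+72-24)(\gamma/2)^4=35\gamma^4/8$.
* If $M\ge3$ is fixed and $\rho\to0$, the term $3s_3^0/a^3$ dominates.
* If $\rho$ is fixed and $M\to\infty$, then $Ms_k^0\to(n\rho)^k$, while $(s_2^0)^2$, $u^0$ and $w^0$ are $O(M^{-2})$. Dominated convergence gives $MV\to\sum_{k\ge3}k\gamma^k=\gamma^3(3-2\gamma)/(1-\gamma)^2$. ∎

### Proof of Proposition 3

Here $r=n\Sigma$ and $\sigma^2=n$.

(i) The matrix $r/d$ has trace $n$ and rank $M$, so $s_2\ge n^2/M$. Hence $\kappa\ge s_2^2\ge n^4/M^2$, and Theorem 1 applies.

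(ii) A Sidon set is a set of integers in which a sum of two elements determines the unordered pair. Any $N$ consecutive integers contain a Sidon set of size at least $c_0\sqrt N$, for an absolute $c_0>0$ (Erdős and Turán, 1941). Choose such a set $\Lambda_+\subset(d/8,d/4)$ with size of order $\sqrt d$. Put $\Lambda=\Lambda_+\cup(-\Lambda_+)$, $M=|\Lambda|$ and
$$\Sigma_{jl}=\frac1M\sum_{\omega\in\Lambda}e^{2\pi\mathrm i\,\omega(j-l)/d}.$$
This is a real circulant correlation matrix with rank $M$ and zero row sums.

By orthogonality of characters, $s_k$ is $(n/M)^k$ times the number of $k$-tuples from $\Lambda$ whose sum is divisible by $d$. For $k\le4$ such a sum has absolute value below $d$, so it must be zero. Any two elements of $\Lambda_+$ add up to more than any single element. Hence no triple qualifies, and a quadruple must have two entries of each sign. By the Sidon property, there are at most $6\cdot2|\Lambda_+|^2=3M^2$ such quadruples. Thus
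$$s_2=n^2/M,\qquad s_3=0,\qquad s_4\le3n^4/M^2 .$$
It follows that $d\kappa\le C$. By (13), (14) and Lemma 3, both $\Delta$ and $EJ_1$ are bounded.

The identity
$$\frac1{1+v}=\frac1a-\frac\delta{a^2}+\frac{\delta^2}{a^2(1+v)}$$
gives $E(1+v)^{-1}\le1/a+2s_2$. Averaging (11) now shows that every equivariant estimator has
$$nR(\hat\mu,G_0)\ge\frac{dn}{1+n}-\frac{2dn^2}M-C .$$
On the other hand, the posterior mean under $G_0$ has integrated risk $\operatorname{tr}\{\Sigma(I_d+n\Sigma)^{-1}\}\le M/n$. Since $M$ has order $\sqrt d$, both claims follow. ∎
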